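# Hiding Update Patterns in Relational Databases: A Trichotomy for Foreign Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

The owner of a growing outsourced database can hide when records arrive by delaying some uploads and padding others with dummy records. DP-Sync introduced this approach for one table and left relational schemas open. We determine, for every fixed schema and up to logarithmic factors, how the optimal logical gap grows as the dummy rate ρ shrinks.

In our model the server sees the upload sizes of each table, privacy is record-level (ε,δ)-differential privacy, and the stream is fixed in advance. The gap is the expected number of records that are missing from the server or depend on a missing record. For ε ≤ 1, 0 < δ ≤ ε/1000 and ρ at most a small constant times ε³, there are three classes.

- If no foreign key joins two different tables, the gap is at most polylog(1/ρ)/ε.
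- If some table lies on a reference cycle, has at least two foreign keys and is joined to another table, the gap is Θ(1/(ερ)).
- In all other schemas the gap is ε^{-3/2}ρ^{-1/2}, up to factors polylogarithmic in 1/(ρδ).

The last class contains every acyclic schema that has a foreign key. The bounds also hold for δ = 0, with factors polylogarithmic in 1/ρ, except for the upper bound on the cyclic schemas of that class.

## 1 Introduction

Encryption hides the contents of an outsourced database, but the server still sees when it grows. Wang, Bater, Nayak and Machanavajjhala [1] named this leakage the *update pattern*. Their framework, DP-Sync, makes the pattern differentially private by keeping some records in a local cache and adding dummy records to uploads. Cached records make answers stale, and dummies make storage and queries more expensive. DP-Sync handles a single table, and its authors leave multi-relational databases to future work.

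To see what changes with two tables, consider a clinic that outsources `Patient` and `Reading`, where each sensor reading refers to a patient. To hide an admission, the clinic keeps a few patient records in its cache. One of those patients may then produce most of the day's readings. Until that record is uploaded, every join of the two tables misses all of them. The clinic has to decide which patients to hold back before it knows which ones will be referenced.

The simple remedies are costly. Running a single-table strategy on each table bounds the number of cached records, but not the number of records that depend on them. Emptying every cache at short intervals requires fresh dummies each time. Storing all tables as one encrypted table hides their separate sizes, but then a scan of `Patient` pays for every reading.

This paper finds the best possible trade-off when tables are stored separately. The contributions are as follows.

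**A classification of schemas.** As a function of the dummy rate ρ, the optimal gap has exponent 0, 1/2 or 1, and the exponent can be read from the schema graph (Theorem 1). One family of cyclic schemas needs δ > 0 in our upper bound.

**Lower bounds for all strategies.** One foreign key between two tables raises the gap from polylogarithmic in 1/ρ to Ω(ε^{-3/2}ρ^{-1/2}). The bound holds even if accuracy is measured only by the missing rows of one join.

**A matching strategy.** DP-Reserve uploads frequently referenced records without noise and draws its noise from a small random sample of the others. It meets the lower bound up to logarithmic factors. On acyclic schemas it satisfies pure differential privacy, as DP-Sync requires.

**The role of the future.** On acyclic schemas, a strategy that sees upcoming arrivals achieves a gap polylogarithmic in 1/ρ. The polynomial cost of a foreign key therefore comes from having to act online.

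## 2 Problem Statement

A *schema* is a directed multigraph on d tables, with an edge C → P for each foreign key of C that refers to P. Loops are allowed and count as cycles. A table is *isolated* if no edge joins it to a different table. We divide schemas into three classes.

| Class | Condition | Example | Exponent of 1/ρ |
|---|---|---|---|
| Flat | Every table is isolated | One table | 0 |
| Narrow | Neither flat nor wide | Star and snowflake schemas | 1/2 |
| Wide | Some non-isolated table lies on a cycle and has at least two foreign keys | Comments that refer to an earlier comment and to an author | 1 |

Let OPT be the infimum of the gap over all (ε,δ)-private strategies with dummy rate ρ, as defined in Section 3. Constants in O(·) and Ω(·) may depend on the schema.

**Theorem 1.** For every schema there is c₀ > 0 such that the following holds for 0 < ε ≤ 1, 0 ≤ δ ≤ ε/1000 and 0 < ρ ≤ c₀ε³.

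1. If the schema is flat, then OPT = O(ε^{-1} log²(1/ρ)).
2. If the schema is narrow, then OPT = Ω(ε^{-3/2}ρ^{-1/2}). Moreover:
   - OPT = O(ε^{-3/2}ρ^{-1/2} log³(1/ρ)) if the schema is acyclic;
   - OPT = O(ε^{-3/2}ρ^{-1/2} log⁵(1/(ρδ))) if δ > 0.
3. If the schema is wide, then OPT = Θ(1/(ερ)).

Part 1 and the upper bound in part 3 are routine uses of known tools. The new results are part 2 and the lower bound in part 3. We assume the parameter ranges of Theorem 1 throughout, with c₀ sufficiently small.

## 3 Model

### 3.1 Growing relational databases

A *stream* gives, for each step t = 1, 2, …, either nothing or one record of some table. Records are identified by their arrival times. Each foreign key of a record is null or refers to an earlier record of the target table. A record *depends on* itself and on every record reachable from it by references. The stream does not depend on the strategy's random choices. A finite stream is extended by idle steps.

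A *strategy* is an online randomized algorithm. Each arriving record enters its cache. At every step, after the arrival, the strategy chooses a number of upload *slots* for each table. A slot carries either a dummy or a cached record of that table, which then leaves the cache. The *update pattern* is the sequence of slot counts of all tables.

As in [1], encryption hides what the slots carry. Leakage from query processing is outside our scope.

### 3.2 Privacy model

Two streams are *neighbors* if one results from the other by replacing a record with an idle step. Both streams must be valid, so nothing refers to the removed record. A strategy is *(ε,δ)-private* if

Pr_x[E] ≤ e^ε Pr_{x′}[E] + δ

for all neighbors x, x′ and all events E about the update pattern. The case δ = 0 is *pure* privacy.

This is the record-level notion of [1]. A record with dependents is protected together with them through group privacy. We use the following form: if x and x′ are joined by a chain of j neighbors, and φ is a [0,1]-valued function of the pattern, then

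E_{x′}[φ] ≥ e^{-jε} E_x[φ] − jδ.  (1)

For j = 1, integrate the definition over the level sets of φ. The general case follows by induction.

### 3.3 Evaluation metrics

**Logical gap.** A record is *blocked* if it depends on a cached record. Let LG(t) be the number of blocked records at the end of step t. Without foreign keys this is the logical gap of [1]. A strategy has *gap B* if E[LG(t)] ≤ B for every stream and every t.

A record may be uploaded before a record it refers to, and it then still counts as blocked. Our strategies use this freedom. Our lower bounds also cover strategies that do not.

**Dummy rate.** A strategy has *dummy rate ρ* if, on every stream, limsup_t E[dummies uploaded by step t]/t ≤ ρ. Our strategies satisfy this bound at every t.

## 4 Record Synchronizing Algorithms

Let LG_P(t) count the records that depend on a cached record of table P. Then LG(t) ≤ Σ_P LG_P(t). We design a strategy for one table P, which may read the entire stream. Running independent copies with parameters (ε/d, δ/d, ρ/d) gives a strategy for the schema, by basic composition [6].

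Privacy is proved in Section 6. Gaps and dummy rates are proved in Appendix A.

### 4.1 Padded timer

This baseline is DP-Timer [1] with positively biased noise. Set L = ⌈4/(ερ)⌉. After every L steps, let N be the number of P-records received in those steps. Open max(0, ⌈N + 2/ε + Z⌉) slots, where Z ∼ Lap(1/ε). Fill them with the oldest cached records and then with dummies.

**Theorem 2.** In every schema, the padded timer is (ε,0)-private, has dummy rate ρ, and satisfies E[LG_P(t)] ≤ 4L.

### 4.2 Parameters and primitives

The remaining strategies work in *epochs* of L steps, with fresh randomness in each epoch. Put κ = 1/(ρδ) if P is a non-isolated table on a cycle, and κ = 1/ρ otherwise. Set

Λ = 20 ln κ, γ = e^{-Λ}, α = ⌈20Λ²/ε⌉, L = ⌈12α/ρ⌉, m = ⌈√L⌉ + 2α.

Since ρ ≤ c₀ε³, we have L ≤ κ². Hence γ ≤ L^{-10} and ⌊log₂L⌋ + 1 ≤ Λ.

**Alarms.** We use a closed form of the AboveThreshold test [6]. An *alarm* with rate η and threshold θ reads scores s₁, s₂, …. Write M_t = 1 + Σ_{i≤t} e^{η(s_i−θ)}. If the alarm has not yet fired, it fires at step t with probability e^{η(s_t−θ)}/M_t. Let τ be its firing time.

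**Lemma 3.** We have Pr[τ = t] ≤ e^{η(s_t−θ)} and Pr[τ > t] ≤ e^{-η(s_t−θ)}. Changing every score by at most 1 changes each of these two probabilities by a factor of at most e^{3η}.

*Proof.* The survival probabilities telescope. Thus Pr[τ > t] = 1/M_t and Pr[τ = t] = e^{η(s_t−θ)}/(M_{t−1}M_t). Both claims follow from these formulas. ∎

**Counter.** The binary mechanism [4, 5] reads c₁, …, c_L and outputs online estimates Ŝ_t of S_t = c₁ + … + c_t. It uses ν = ⌊log₂L⌋ + 1 levels of dyadic sums, each with noise Lap(b), where b = 5ν/ε. It is (ε/5,0)-private when one input changes by at most 1.

Each error is a sum of at most ν independent noises, and E[e^{Lap(b)/(2b)}] = 4/3. Since α ≥ 4bΛ,

Pr[|Ŝ_t − S_t| > α] ≤ 2(4/3)^ν e^{-2Λ} ≤ 2γ.  (2)

### 4.3 DP-Reserve

Let P be a non-isolated table of a narrow schema. The *entry points* of a record e are the first P-records on the reference paths that start at e. A P-record is its own only entry point. A *parent* of a P-record is a next P-record on such a path.

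**Lemma 4.** Each P-record has at most one parent. Each record has at most a entry points, where a ≥ 1 depends only on the schema.

*Proof.* A non-isolated table on a cycle has exactly one foreign key, so a path that enters its cycle never leaves it. If P is on a cycle, the path from a P-record is therefore unique. Otherwise no path returns to P.

For the same reason, a path that repeats a table before reaching P never reaches P. So the number of entry points is at most the number of simple paths to P in the schema. ∎

The P-records thus form a forest. The P-records on which e depends are its entry points and their ancestors.

**Scores.** Restrict the forest to the current epoch and give its roots depth 1. Let low(j) be the largest power of two dividing j. The *block* of p consists of p and its descendants of depth less than dep(p) + low(dep(p)). This is Fenwick's decomposition [19], applied along paths.

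Set h = ⌊log₂L⌋ + 1 if P is on a cycle. Otherwise every P-record is a root, its block is itself, and we set h = 1. Blocks have two properties.

- **(B1)** Each P-record q lies in at most h blocks. Indeed, if q is in the block of p, then dep(p) is dep(q) with the bits below low(dep(p)) cleared.
- **(B2)** A downward path is covered by the blocks of at most h of its own records. Indeed, the map j ↦ j + low(j) at least doubles low(j).

The *score* of p is the number of records of the epoch, received so far, that have an entry point in the block of p. When h = 1, this is the number of records that depend on p.

**The strategy.** Each P-record has a *record alarm* with rate η₁ = ε/(15ah) and threshold K = 1 + Λ/η₁. It runs from the record's arrival until it fires or the epoch ends, even if the record has been uploaded. There is also a *batch alarm*, with rate η₂ = ε/15 and threshold 2m.

The strategy maintains a set W of waiting records. A *leaf* of W is a member with no child in W.

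> **Algorithm 1: one epoch of DP-Reserve**
>
> Start with W = ∅, an empty reserve, and Y = 0. For t = 1, …, L:
>
> 1. If a P-record arrives, add it to W and start its alarm.
> 2. Give each running record alarm its score. For each alarm that fires, remove its record and that record's ancestors from W. Let f_t be the number of records removed. Upload them in f_t slots.
> 3. Give the batch alarm the number of leaves of W. Give the counter c_t = |W| if this alarm fires, and c_t = 0 otherwise.
> 4. If the batch alarm fired, set Y′ = max(Y, min(L, ⌊Ŝ_t − α⌋)). Choose S_t − Y′ leaves of W uniformly at random as the new reserve. Upload the old reserve and the rest of W, in Y′ − Y slots. Set Y = Y′ and W = ∅, and restart the batch alarm.
> 5. Upload G_t dummies, where Pr[G_t = g] = (1−λ)λ^g for g ≥ 0 and λ = ρ/8.
>
> **Flush.** Let N be the number of P-records of the epoch, and let R = N − Σ_t f_t. Draw Z ∼ Lap(5/ε) and open min(L, max(0, ⌈R + α + Z⌉ − Y)) slots. Fill them with the epoch's cached P-records and then with dummies. Any records left over join a first-in first-out *overflow queue*. One further slot carries the head of that queue, or a dummy if it is empty.

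If S_t − Y′ in step 4 is negative or exceeds the number of leaves, the remaining slots of the epoch carry dummies, except for the overflow slot. The variables W and Y are still updated as written. Thus the slot counts never depend on the choice of reserve or on the actual contents of the cache.

Step 2 keeps the waiting records from blocking many others. Step 4 hides the batch size by holding back a reserve. Because the reserve is a small random part of a large batch, a fixed stream cannot concentrate its references on it.

**Theorem 5.** DP-Reserve has dummy rate ρ, eventually uploads every P-record, and satisfies

E[LG_P(t)] = O(h²Λ³ε^{-3/2}ρ^{-1/2}).

### 4.4 Two variants

Both variants keep the counter, step 5 and the flush, and have no batch alarm or reserve. They update Y at every step, by the formula in step 4.

- **Isolated tables.** There are no record alarms, and f_t = 0. Set c_t = 1 when a P-record arrives, and c_t = 0 otherwise. The Y′ − Y slots carry the epoch's oldest cached P-records.
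- **Lookahead.** Suppose the schema is acyclic and the strategy is shown each epoch's arrivals at its start. It runs all record alarms in advance. A record whose alarm fires in the epoch is uploaded on arrival and counted in f_t. The other P-records are counted in c_t and uploaded oldest first.

**Theorem 6.** Both variants are (ε,0)-private and have dummy rate ρ. The first satisfies E[LG_P(t)] = O(Λ²/ε). The second satisfies E[LG_P(t)] = O(Λ³/ε²).

## 5 Limits for All Strategies

Both lower bounds use the same idea. We make the strategy upload about 1/ε records that are never referenced, and we give almost no room to hold back the other records. Removing the unreferenced records changes the update pattern only slightly. On the resulting stream, their slots must carry dummies.

**Theorem 7.** Suppose a foreign key refers from a table C to a different table P. Every (ε,δ)-private strategy with dummy rate ρ has gap Ω(ε^{-3/2}ρ^{-1/2}).

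This remains true if only the pattern of P is private, only dummies of P are counted, and the gap counts only the C-records whose referenced P-record is cached.

**Theorem 8.** In a wide schema, every (ε,δ)-private strategy with dummy rate ρ has gap Ω(1/(ερ)).

In a wide schema, O(B) arrivals can force B unrelated records out of the cache together. With a single foreign key, each record needs its own references. This difference produces the two exponents.

The factor ε^{-3/2} needs a further argument. A strategy might try to upload the records that have 1/ε references and keep those that have none. We show that later references would expose this choice, so privacy rules it out. The proofs are in Appendices A.4 and A.5.

## 6 Security Proofs

The padded timer applies the Laplace mechanism to disjoint periods, so it is (ε,0)-private.

**Theorem 9.** DP-Reserve is (ε,δ)-private. If P is on no cycle, it is (ε,0)-private.

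*Proof.* Let x′ result from x by removing an unreferenced record u. References point backward in time, so the slot counts of an epoch depend only on that epoch's records and randomness. It suffices to consider the epoch of u. Removing u changes no other record's entry points, parent or depth.

Let τ_u be the firing time of u's alarm. Set τ_u = ∞ if it does not fire or if u is not in P. An unreferenced P-record always has score 1. By Lemma 3,

ξ := Pr[τ_u < ∞] ≤ Lγ ≤ κ^{-18}.

**Case τ_u = ∞.** Let ω consist of the following four objects. We compare the law of each under x and x′, conditioned on the preceding ones.

1. *The firing times of the other record alarms.* These alarms are independent. By Lemma 4 and (B1), u changes the scores of at most ah of them, each by at most 1. The privacy loss is at most 3η₁ah = ε/5.
2. *The batch times.* The two waiting sets differ only in u, and only during the run of the batch alarm in which u arrives. In that run their leaf counts differ by at most 1. The loss is at most 3η₂ = ε/5.
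3. *The counter outputs.* At most one input differs, by at most 1. The loss is at most ε/5.
4. *The value R + Z.* The two values of R differ by at most 1. The loss is at most ε/5.

So the two laws of ω are within a factor e^{4ε/5} of each other.

The counts f_t are determined by ω and the common part of the forest. On both streams the pattern is therefore Ψ(ω) + G, for the same function Ψ, where G = (G_t) is independent of ω. For every event E,

(1−ξ)e^{-4ε/5} Pr_{x′}[E] ≤ Pr_x[E] ≤ e^{4ε/5} Pr_{x′}[E] + Pr_x[E and τ_u < ∞].  (3)

We have 1−ξ ≥ e^{-ε/5}. If P is on a cycle, then also ξ ≤ δ, and (3) proves the claim.

**Case τ_u = t, with P on no cycle.** Now u has no ancestors, so its alarm removes at most u from W. The four comparisons above still hold. The pattern on x is Ψ(ω) + G, with one extra slot at step t if u is then waiting. Whether it is waiting is determined by ω.

Since Pr[G_t + 1 = g] ≤ Pr[G_t = g]/λ for every g,

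Pr_x[E | τ_u = t] ≤ λ^{-1}e^{4ε/5} Pr_{x′}[E].

Substituting in (3) gives Pr_x[E] ≤ e^{4ε/5}(1 + ξ/λ) Pr_{x′}[E]. Finally, ξ/λ ≤ 8ρ^{17} ≤ ε/5. ∎

The same proof covers the variants. For an isolated table, only objects 3 and 4 occur. With lookahead, object 2 is absent and the possible extra slot is at the arrival of u.

Theorem 1 follows from Theorems 2 and 5–9. For a flat schema, use the first variant on every table. For a narrow schema, use it on the isolated tables and use DP-Reserve on the rest. For a wide schema, use the padded timer.

## 7 Related Work

**Private update patterns.** Kellaris et al. [3] introduced differentially private leakage for outsourced storage and considered padding updates. Our model extends that of DP-Sync [1]. IncShrink [2] maintains private materialized views by bounding each record's contribution. We place no bound on the number of references and discard no records. Delaying output behind a conservative private count, as in our first variant, appears in differentially oblivious compaction [8] and in buffering for continual learning [9].

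**Privacy with several tables.** PrivateSQL [14] treats privacy policies defined by foreign keys. Dong et al. [15] and Jain, Smith and Wagaman [16] continually release join and graph statistics. These works output noisy numbers. Here the records themselves must reach the server, and an upload cannot be taken back.

**Continual observation.** The binary mechanism is due to [4, 5], and its optimality was recently proved in [10, 11]. Jain et al. [13] give polynomial separations between batch release and continual release. Cohen et al. [12] separate online from offline counting on sparse streams, with a logarithmic online lower bound. Theorems 6 and 7 separate the online and offline versions of one synchronization task: the gap is polynomial in 1/ρ online and polylogarithmic with lookahead.

**Borrowed techniques.** Batching by a noisy threshold is used in private partitions [7] and in DP-ANT [1]. Releasing an item once its noisy frequency is high goes back to [17]. Holding back a random subset of a batch is the idea of a pool mix [18].

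## 8 Conclusion

The cost of hiding update patterns depends on the schema graph. One foreign key between two tables makes the optimal gap grow as ρ^{-1/2}. A branching reference cycle joined to another table makes it grow as ρ^{-1}, and then a padded timer is optimal.

Three questions remain open. We do not know the exponent for cyclic narrow schemas when δ = 0; our results place it between 1/2 and 1. We have not determined the logarithmic factors in the narrow class. We also do not know whether the same upper bounds hold if no record may be uploaded before the records it refers to.

## References

1. C. Wang, J. Bater, K. Nayak, A. Machanavajjhala. DP-Sync: Hiding update patterns in secure outsourced databases with differential privacy. SIGMOD 2021.
2. C. Wang, J. Bater, K. Nayak, A. Machanavajjhala. IncShrink: Architecting efficient outsourced databases using incremental MPC and differential privacy. SIGMOD 2022.
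3. G. Kellaris, G. Kollios, K. Nissim, A. O'Neill. Accessing data while preserving privacy. arXiv, 2017.
4. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
5. T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
6. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
7. C. Dwork, M. Naor, O. Reingold, G. Rothblum. Pure differential privacy for rectangle queries via private partitions. ASIACRYPT 2015.
8. T.-H. H. Chan, K.-M. Chung, B. Maggs, E. Shi. Foundations of differentially oblivious algorithms. SODA 2019.
9. T.-H. H. Chan, E. Shi, M. Zhao, M. Zhou. Continual learning with participation privacy: An auditable buffering-aggregation recipe. arXiv:2607.07209.
10. K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
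11. C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.
12. E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. COLT 2024.
13. P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.
14. I. Kotsogiannis et al. PrivateSQL: A differentially private SQL query engine. PVLDB, 2019.
15. W. Dong, Z. Chen, Q. Luo, E. Shi, K. Yi. Continual observation of joins under differential privacy. SIGMOD 2024.
16. P. Jain, A. Smith, C. Wagaman. Time-aware projections: Truly node-private graph statistics under continual observation. arXiv:2403.04630.
17. A. Korolova, K. Kenthapadi, N. Mishra, A. Ntoulas. Releasing search queries and clicks privately. WWW 2009.
18. A. Serjantov, R. Dingledine, P. Syverson. From a trickle to a flood: Active attacks on several mix types. Information Hiding 2002.
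19. P. Fenwick. A new data structure for cumulative frequency tables. Software: Practice and Experience, 1994.

## A Theorem Proofs

### A.1 Proof of Theorem 2

A period uses at most max(0, 2/ε + Z + 1) dummies. The expectation is at most 4/ε ≤ ρL.

Fix t. Let J be the number of consecutive most recent uploads after which the cache of P was nonempty. Every cached P-record arrived in the last (J+1)L steps, and so did every record that depends on one. Thus LG_P(t) ≤ (J+1)L.

If J = j ≥ 1, the last j periods had fewer slots than arrivals. Hence the sum of 2/ε + Z over those periods is negative. Since E[e^{-εZ/2}] = 4/3, this has probability at most (4/(3e))^j ≤ 2^{-j}. Therefore

E[LG_P(t)] ≤ L Σ_{j≥0} (j+1)2^{-j} = 4L. ∎

### A.2 Proof of Theorem 5

Call an epoch *good* if all of the following hold.

- Every record alarm fires no later than the first step at which its score is at least 2K.
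- The batch alarm never fires at a score below m, and always fires at a score of at least 3m.
- All counter errors and |Z| are at most α.

By Lemma 3, the first condition fails with probability at most Lγ. For the second, note that η₂m ≥ Λ. Condition on the record alarms and on the start of a run, which fixes the run's scores. There are at most L runs of at most L steps, so the second condition fails with probability at most L²γ. By (2), the third fails with probability at most (2L+1)γ.

An epoch is therefore bad with probability at most 5L²γ ≤ L^{-7}. Different epochs are independent. Whether an epoch is good does not depend on the random choices of reserves.

**Uploads in a good epoch.** At every batch, 0 ≤ S_t − Y′ ≤ 2α ≤ m, so the reserve can be chosen. The old reserve has S_t − c_t − Y records. The number of records uploaded is

(S_t − c_t − Y) + c_t − (S_t − Y′) = Y′ − Y,

which equals the number of slots. Before the flush, R − Y of the epoch's P-records remain cached. The flush opens between R − Y and R − Y + 2α slots, so nothing joins the overflow queue.

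**Dummies.** Step 5 contributes λ/(1−λ) ≤ ρ/4 per step in expectation. The other dummies of a good epoch occur at its end and number at most 2α + 1 ≤ ρL/4. A bad epoch has at most 3L + 1 slots outside step 5, which contributes at most (3L+1)L^{-7} ≤ ρ/4 per epoch in expectation. The expected total by step t is at most ρt.

We now bound the number of records blocked by each part of the cache.

**The overflow queue.** Let J be the number of consecutive most recent epochs that ended with a nonempty queue. As in A.1, the queue blocks at most (J+1)L records.

If J = j ≥ 1, more than j records joined the queue in the last j epochs. So at least i = ⌈j/L⌉ of these epochs were bad. This has probability at most (ej/i)^i L^{-7i} ≤ (eL^{-6})^i. The expected contribution is at most

Σ_{i≥1} L · (iL+1)L · (eL^{-6})^i = O(1).

The queue is served once per epoch, so every record is eventually uploaded.

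**A bad current epoch.** Only records of the current epoch can depend on its P-records. A bad current epoch therefore contributes at most L · L^{-7} in expectation. From now on, assume that the current epoch is good.

**The waiting set.** Whenever a record leaves W, its ancestors leave too. So every child of a waiting record that has arrived is also waiting. A record blocked by W therefore has an entry point in W.

At the end of a step, W has fewer than 3m leaves, so it is covered by fewer than 3m downward paths inside W. By (B2), it is covered by the blocks of at most 3mh waiting records. Their alarms have not fired, so each has score below 2K. Thus W blocks at most 6mhK records.

**The reserve.** No leaf of the latest batch is an ancestor of another. By Lemma 4, each record depends on at most a of these leaves.

Condition on all randomness except the choices of reserves. Each of these leaves is then in the reserve with probability at most 2α/m. Since the stream is fixed, the reserve blocks at most 2aαL/m records in expectation.

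**Total.** We have K = O(hΛ/ε), α = O(Λ²/ε) and √L = O(Λ/√(ερ)). Since ρ ≤ ε, also m = O(Λ²/√(ερ)). Hence

E[LG_P(t)] ≤ 6mhK + 2aα√L + O(1) = O(h²Λ³ε^{-3/2}ρ^{-1/2}). ∎

### A.3 Proof of Theorem 6

The bounds in A.2 for dummies, bad epochs and the overflow queue apply unchanged. In a good epoch, S_t − 2α ≤ Y ≤ S_t at every step. So the counter's slots all carry real records, and at most 2α of the epoch's P-records are cached.

If P is isolated, these cached records block only later P-records, which are themselves cached. With lookahead, each of them has an alarm that does not fire in the epoch, so it blocks fewer than 2K records. The two gaps are 2α + O(1) and 4αK + O(1). ∎

### A.4 Proof of Theorem 7

Let the strategy have gap B₀. Put k = ⌊1/ε⌋ and A = 1000, so that kε ≤ 1 and kδ ≤ 1/A. Let B be the smallest multiple of k that is at least max(B₀, k³). Set

w = AB/k and n = w + 2k.

To *reference* a P-record means to insert a new C-record that points to it. All other foreign keys are null. The gap bound gives the following fact.

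> **(F)** Consider a fixed set of P-records, each of which has at least c references at a given time. The expected number of them that are cached at that time is at most B/c.

**Phases.** Let π = (π₁, …, π_{2k}) be a sequence of distinct elements of {1, …, n}. A phase has four stages, on a fixed timetable.

1. Insert P-records p₁, …, p_n. Call p_{π_i} the *i-th probe*.
2. Reference each of p₁, …, p_n, in this order, k times.
3. Reference each non-probe w times.
4. For i = 1, …, 2k, reference the i-th probe AB times. Call these steps *window i*.

For I ⊆ {1, …, 2k}, let x(π,I) be this phase with all references to the probes indexed by I replaced by idle steps. Let x⁻(π,I) also omit those probes.

Call the phases x⁻(π,I) *standard*. At the end of a standard phase, each of its P-records has at least w references. All phases have the same length ℓ, and since B ≥ k³,

ℓ = n + nk + w² + 2kAB = O(B²/k²).

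**Claim.** After any concatenation σ of standard phases, some standard phase causes at least k/A dummies of P in expectation.

Suppose not. All phases below are appended to σ. Choose π uniformly, let I be a uniform k-subset of {1, …, 2k}, and let i be uniform in I. Put I′ = I ∖ {i}. A window is *silent* if it contains no slot of P.

*Step 1: window i is usually silent on x⁻(π,I′).* No P-record arrives in stage 4. So the number of non-silent windows is at most the number of dummies in the phase plus the number of P-records cached when stage 4 starts. We bound the expectations.

- The dummies contribute less than k/A, by assumption.
- The records of σ and the non-probes contribute at most B/w = k/A, by (F).
- The k+1 probes that are present contribute at most (k+1)/A.

To see the last bound, condition on I′ and on the entries of π indexed by I′. This fixes stages 1 and 2. By (F), at most B/k of the phase's P-records are cached after stage 2, in expectation. Each remaining probe is uniform among the n − k + 1 ≥ w records present, independently of the execution up to then. So it is cached with probability at most B/(kw) = 1/A.

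Given π and I′, the index i is uniform over k+1 windows. Hence window i is silent with probability at least 1 − 3/A.

*Step 2: unreferenced probes are often uploaded.* Let z be x(π,I′) with the k stage-2 references to the i-th probe removed. We reach z from x⁻(π,I′) by adding k−1 unreferenced P-records and removing k unreferenced C-records. Apply (1) for each (π,I,i) and average. On z, window i is silent with probability at least

e^{-2}(1 − 3/A) − 2/A > 0.132.

By (F), the i-th probe is cached at the end of that window with probability at most 1/A. If the window is silent and the probe is not cached at its end, then the probe was uploaded before the window. This happens with probability at least 0.13.

The streams z and x(π,I) agree before window i, and the strategy is online. So the i-th probe is also uploaded on x(π,I) with probability at least 0.13.

Let U be the number of probes indexed by I that are uploaded during x(π,I). Since i is uniform in I, we can fix π and I with E[U] ≥ 0.13k.

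*Step 3: their slots become dummies.* Let V be the number of slots of P in the phase, and define

φ = min(k, max(0, V − (n−k)))/k.

On x(π,I), let H be the number of the phase's other n−k P-records that are cached at its end. Then V ≥ n − k − H + U, so kφ ≥ U − H. By (F), E[H] ≤ k/A, and hence E[φ] ≥ 0.129.

Removing the k unreferenced probes gives x⁻(π,I). By (1), on this stream

E[φ] ≥ 0.129/e − 1/A > 0.046.

Let O be the number of P-records cached at the end of σ. By (F), E[O] ≤ k/A. On x⁻(π,I), at most n − k + O slots carry real records, so there are at least kφ − O dummies. Their expectation exceeds 0.045k, contrary to our assumption. This proves the claim.

**Conclusion.** Applying the claim repeatedly builds one infinite stream. It depends on the strategy, but not on its random choices. On this stream,

ρ ≥ k/(Aℓ) = Ω(k³/B²).

Therefore max(B₀, k³) = Ω(k^{3/2}ρ^{-1/2}). Because ρ ≤ c₀/k³, the right side exceeds k³ when c₀ is small. The bound then applies to B₀, and k ≥ 1/(2ε) completes the proof. ∎

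### A.5 Proof of Theorem 8

**A binding construction.** Let Q be a non-isolated table that lies on a cycle and has at least two foreign keys. We choose distinct foreign keys f and g of Q such that f starts a simple cycle. Let P be the target of g. There are two cases.

- If Q has a foreign key to another table, we can arrange that P ≠ Q. If Q has a loop, take it as f and take a non-loop as g. Otherwise take any cycle edge as f and any other key as g.
- If all keys of Q are loops, then P = Q, and some table C ≠ Q refers to Q.

Given P-records p₁, …, p_n, insert Q-records q₁, …, q_n. The record q_j refers to p_j through g. For j > 1, it also depends on q_{j−1} through f and a chain of at most d−1 new records around the cycle.

Then insert w records outside P that depend on q_n. In the first case these are Q-records, which share one further chain around the cycle. In the second case they are C-records.

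The construction takes O(dn + w) steps. Each of its last w records depends on p₁, …, p_n and on every P-record that the construction inserted.

**Phases.** Let the strategy have gap B₀. Put k = ⌊1/ε⌋, B = ⌈max(B₀,k)⌉ and n = w = 1000B. Let σ be a finite stream in which at least w records depend on each P-record. Initially σ is empty.

Append n + k P-records with null foreign keys. In expectation, at most B of them are cached after the last one arrives. Let X consist of the k records that are least likely to be cached at that time. In expectation, at most k/1000 members of X are cached.

Apply the binding construction to the other n records, and call the whole phase x. Let x⁻ be x with X removed, and let N be the number of P-records in x⁻. With V the number of slots of P in the phase, define

φ = min(k, max(0, V − N))/k.

On x, if one of these N records is cached at the end of the phase, then LG ≥ w. This has probability at most 0.001. Otherwise kφ is at least the number of uploaded members of X. So E_x[φ] ≥ 0.998. By (1),

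E_{x⁻}[φ] ≥ 0.998/e − 0.001 > 0.366.

By the same use of the gap bound, no P-record is cached at the end of σ with probability at least 0.999. In that event, x⁻ causes at least kφ dummies. It therefore causes at least 0.36k dummies in expectation, in O(dB) steps.

Appending x⁻ preserves the assumption on σ, so we can repeat the construction indefinitely. This gives ρ = Ω(k/(dB)), that is, B = Ω(k/ρ). For small c₀ this exceeds k + 1, so B₀ ≥ B − 1 = Ω(1/(ερ)). ∎
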